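# Tight Information Limits for Rate Coding with Finite-State Markov Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state Markov neuron with affine transition rates can approximate any continuous nonnegative monotone activation on a compact interval. We ask how much its spike count can reveal about its input when its silent transitions may be arbitrarily fast. For $n$ states and bounded firing rate, the largest linear Fisher information of the count, integrated over the input range, is $\Theta(n\log n)$. A random-walk integrate-and-fire neuron attains this order. At a single input the optimum is $\Theta(n^2)$, whereas existing bounds on sensitivity and on clock precision combine to give only $n^3$. For every continuous monotone activation with a positive baseline, we then determine, up to one logarithm, how many states a small count variance requires, provided the bias may be as large as the noise. The governing quantity is the Dirichlet energy of the activation. In particular, the costs of steepness and of low noise multiply. The main proof represents the slope of the firing curve through repeated runs of Wilson's spanning-forest algorithm.

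## 1 Introduction

Jia and Xiao (2026) convert ANNs to spiking networks using continuous-time Markov chain (CTMC) neurons whose rates are affine in the input. Their universality theorem concerns the mean firing rate, while their deep-network experiments attribute the larger part of the accuracy gap to sampling noise. Extra states can address either problem: they can bend the firing curve, or they can make the spike train more regular. This raises a question about the two uses together: how much can the spike count of an $n$-state neuron tell the next layer about its input?

The trajectory of the chain can carry unlimited information, because silent transitions can be made arbitrarily frequent without raising the firing rate. We show that the number of states nevertheless limits how much reaches the count, and we find the order of that limit.

We make three contributions:

1. We prove that the optimal integrated information is $\Theta(n\log n)$.
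2. We prove a joint bound on sensitivity and noise at each input, which gives the pointwise optimum $\Theta(n^2)$.
3. We bound the state cost of low variance above and below by the Dirichlet energy of the target activation.

## 2 Related Work

**Sensitivity and precision.** Owen and Horowitz (2023) bound the logarithmic sensitivity of a kinetic scheme by its size. Aldous and Shepp (1987) show that an $n$-phase waiting time has squared coefficient of variation at least $1/n$. For renewal spike trains, these results together bound the count information by $n^3$ per spike. We include a non-renewal form of the Aldous–Shepp bound because we need it, and claim no priority for that form.

**Response uncertainty relations.** Liu and Gu (2024) bound squared response divided by variance in terms of the total transition activity. That bound diverges as silent transitions accelerate; ours do not involve the activity. Our starting identities (3) are standard and are closely related to the fluctuation–response relations of Aslyamov, Ptaszyński and Esposito (2025).

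**Forests and ladders.** We use Wilson's (1996) algorithm with killing, as studied by Avena and Gaudillière (2018). Baumann and Linnhoff-Popien (2026) use positivity of spanning-tree polynomials to obtain a different state budget, for oscillation modes. Our constructions adapt the random-walk neuron of Gerstein and Mandelbrot (1964), the birth–death ladders of Jia and Xiao (2026) and Morina et al. (2022), and the Erlang clock.

## 3 Finite-State Markov Rate Codes

### 3.1 Firing curve and count variance

Normalize the input to $u\in[0,1]$. A *neuron* is a strongly connected directed multigraph on $n$ states. Each edge $e$ has rate
$$k_e(u)=\alpha_e(1-u)+\beta_eu,\qquad \alpha_e,\beta_e\ge0,\quad \alpha_e+\beta_e>0 .$$
This is the general nonzero rate that is affine and nonnegative on the input interval. A nonempty set of edges emits spikes, and the other edges are *silent*. Spike edges may be loops. We assume neither reversibility nor a reset after spikes.

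For a constant input $0<u<1$, let $N(T)$ count the spikes in a window of length $T$, and set
$$F(u)=\lim_{T\to\infty}\frac{\mathbb E N(T)}{T},\qquad D(u)=\lim_{T\to\infty}\frac{\operatorname{Var}N(T)}{T}.$$
The ratio $D/F$ is the Fano factor. We use the logit $t=\log\frac{u}{1-u}$, and a dot denotes $d/dt=u(1-u)\,d/du$. The letters $c,C$ denote positive absolute constants.

### 3.2 Count information

A decoder that locally inverts the firing curve estimates $t$ from $N(T)/T$ with asymptotic variance $D/(T\dot F^2)$. Thus $\dot F^2/D$ is the linear Fisher information of the count per unit time. Its total over the input range is
$$\mathcal I=\int_{\mathbb R}\frac{\dot F^2}{D}\,dt=\int_0^1u(1-u)\frac{F'(u)^2}{D(u)}\,du .$$
Multiplying all rates by a constant multiplies both $F$ and $\mathcal I$ by that constant, so we normalize the firing rate.

**Theorem 1 (Information budget).** *Let $\mathcal I_n$ be the supremum of $\mathcal I$ over neurons with at most $n$ states and $F\le1$. Then*
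$$c\,n\log(2n)\le\mathcal I_n\le C\,n\log(2n).$$
*The lower bound is attained by a neuron with an increasing firing curve.*

The upper bound comes from the following estimate.

**Proposition 1.** *If an $n$-state neuron has $F\le\Lambda$ on $(0,1)$, then for every integer $L\ge0$,*
$$\int_{\mathbb R}\frac{\dot F^2}{D+2^{-L}F}\,dt\le C\Lambda\,n\,(L+1).\tag{1}$$

Proposition 1 is proved in Appendices A–C. Theorem 2 below gives $D\ge F/n$, so the choice $L=\lceil\log_2n\rceil$ yields the upper bound of Theorem 1. Appendix D.1 proves the lower bound.

### 3.3 State cost of an activation

Let $\phi:[0,1]\to[1,2]$ be continuous and nondecreasing. The positive baseline costs spikes, but it can be subtracted through the bias of the next layer. Write $n_\phi(\varepsilon,\eta)$ for the least number of states in a neuron with $|F-\phi|\le\varepsilon$ and $D\le\eta$ on $(0,1)$. Define the Dirichlet energy at tolerance $\varepsilon$ by
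$$\mathcal E_\phi(\varepsilon)=\inf\Big\{\int_0^1u(1-u)f'(u)^2\,du:\ f\text{ absolutely continuous},\ \|f-\phi\|_\infty\le\varepsilon\Big\}.$$

## 4 Results

### 4.1 A single input can receive quadratic information

**Theorem 2 (Sensitivity and noise).** *Every $n$-state neuron satisfies, at every $u\in(0,1)$,*
$$\frac DF\ge\frac1n,\qquad \frac{|\dot F|}{F}\le n\min\Big\{1,\sqrt{D/F}\Big\}.\tag{2}$$
*In particular, $\dot F^2/D\le n^2F$.*

The proof is in Appendix A. Appendix D.3 shows that the second inequality has the right order for Fano factors from order $1/n$ to order $1$. Information of order $n^2$ is therefore possible with $F\le1$. By Theorem 1, it is possible only on a set of logits of measure $O(\log(2n)/n)$.

### 4.2 Dirichlet energy sets the price of low noise

**Theorem 3 (State cost).** *For every $\phi$ as in Section 3.3, $0<\varepsilon\le\frac12$ and $0<\eta\le1$,*
$$n_\phi(\varepsilon,\eta)\ge\frac c\eta\Big(1+\frac{\mathcal E_\phi(\varepsilon)}{\log(2/\eta)}\Big),\qquad n_\phi(\varepsilon+\sqrt\eta,\eta)\le\frac C\eta\big(1+\mathcal E_\phi(\varepsilon)\big).$$

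The proof is in Appendix D.2. Unlike a worst-case rate over a smoothness class, these bounds hold for each activation separately.

### 4.3 For clipped activations, steepness and precision multiply

Consider $\phi_g(u)=1+\min\{1,g(u-\frac12)_+\}$, a clipped ReLU whose linear part occupies a fraction $1/g$ of the input range.

**Corollary 1.** *For $g\ge4$ and $2\sqrt\eta\le\varepsilon\le\frac14$,*
$$\frac{c\,g}{\eta\log(2/\eta)}\le n_{\phi_g}(\varepsilon,\eta)\le\frac{C\,g}{\eta}.$$

*Proof.* The energy of $\phi_g$ is at most $g/4$. Every admissible $f$ rises by at least $\frac12$ on $[\frac12,\frac12+\frac1g]$, where $u(1-u)\ge\frac3{16}$. By Cauchy–Schwarz, its energy is at least $3g/64$. Apply Theorem 3, using tolerance $\varepsilon/2$ for the upper bound. ∎

At $\varepsilon=\frac14$, the shape alone needs $O(g)$ states. Variance $\eta$ alone needs $O(1/\eta)$ states. The earlier sensitivity and precision bounds give only the sum of these costs, but the true cost is their product, up to a logarithm.

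### 4.4 Spike timing is not subject to the budget

Appendix D.4 gives an $n$-state neuron with $F\le2$ whose interspike intervals carry information of order $n^2$ throughout $u\in[\frac14,\frac13]$. By Theorem 1, decoding this neuron from its count loses a factor of order at least $n/\log n$ in integrated information.

## 5 Discussion

The logarithm in Theorem 1 has a concrete source. At drift $\delta$, a random walk on $n$ states can deliver information of order $n/\delta$. The same states serve every dyadic range of $\delta$, and each range contributes order $n$ to the integral.

That example has a variance that changes strongly with the input. Theorem 3 imposes a uniform variance bound, and we do not know whether its logarithm is necessary. Removing it would show that finite Dirichlet energy characterizes the activations that can be approximated arbitrarily well with variance $O(1/n)$.

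The results concern constant inputs, long windows, and rates that are affine on the whole input interval. They do not cover fitted neurons with rectified or otherwise nonlinear rates. The constructions use very fast silent transitions, and we have not optimized constants.

## 6 Conclusion

However fast its hidden dynamics, a Markov neuron with bounded firing rate has a count information budget of order $n\log n$. Shaping the firing curve and suppressing noise draw on this one budget, and Dirichlet energy measures how much of it an activation requires.

## Appendix A. Phase and Local Time

Fix $u\in(0,1)$. Let $Q$ be the generator and $\pi$ its stationary law. Measures are row vectors, and $|q|$ is the total mass of $q$. Put $\sigma_e=1$ for spike edges and $\sigma_e=0$ otherwise.

The Poisson equation has a solution $h$, which we call the *phase*, such that
$$\sum_{e\text{ from }x}k_eR_e=F\quad\text{for every }x,\qquad R_e=\sigma_e+h(y)-h(x)\quad\text{for }e:x\to y .$$
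After fixing its value at one state, $h$ is smooth in $t$. Define
$$v(x)=\sum_{e\text{ from }x}k_eR_e^2,\qquad b(x)=\sum_{e\text{ from }x}\dot k_eR_e .$$
The process $M(\tau)=N(\tau)+h(X_\tau)-h(X_0)-F\tau$ is a martingale with predictable quadratic variation $\int_0^\tau v(X_{\tau'})\,d\tau'$. Differentiating the Poisson equation gives $b+Q\dot h=\dot F$. Hence
$$D=\pi v,\qquad \dot F=\pi b.\tag{3}$$

The next lemma is a form of Tanaka's formula for the phase modulo one.

**Lemma 1.** *There are numbers $\ell_x\ge\pi_x$ with the following properties.*

- (a) $\sum_x\pi_x\ell_x\le D/F$.
- (b) *For every interval $I$ and every $r>0$,* $\ \pi\{x:h(x)\in I,\ \ell_x\le r\}\le|I|+r$.
- (c) $|\dot F|\le F\sum_x\ell_x$.
- (d) *If $D\le F$, then $\ell_x\le\sqrt{D/F}$ for all $x$.*

*Proof.* Let $\lambda$ be the right-continuous version of the nonnegative, 1-periodic, piecewise linear function
$$\lambda(a)=\frac1F\sum_x\sum_{e\text{ from }x}\pi_xk_e\sum_{z\in\mathbb Z}|h(x)+R_e-a-z|\;\mathbf 1\{a+z\text{ lies between }h(x)\text{ and }h(x)+R_e\}.$$
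Then $\int_0^1\lambda=D/(2F)$. For a smooth 1-periodic function $g$, stationarity gives
$$\sum_x\sum_{e\text{ from }x}\pi_xk_e\big[g(h(x)+R_e)-g(h(x))\big]=0 .$$
Taylor's formula with integral remainder turns this into
$$\sum_x\pi_xg'(h(x))+\int_0^1g''\lambda=0.$$
So the distributional derivative of $\lambda$ is $\sum_{x,z}\pi_x\delta_{h(x)+z}$ minus a constant, and periodicity forces that constant to be $1$. Thus $\lambda$ decreases with slope $-1$, and each state $x$ contributes an upward jump $\pi_x$ at every point of $h(x)+\mathbb Z$. Set $\ell_x=\lambda(h(x))$, so that $\ell_x\ge\pi_x$.

(a) Over one period, the jumps of $\lambda^2$ balance its continuous decrease. Therefore
$$\sum_x\pi_x\big[\lambda(h(x))+\lambda(h(x)-)\big]=2\int_0^1\lambda=D/F.$$

(b) If the set is nonempty, let $x$ be a member with the largest phase. Following $\lambda$ from the left end of $I$ gives
$$r\ge\lambda(h(x))\ge\pi\{y:h(y)\in I,\ h(y)\le h(x)\}-|I|.$$

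(c) Taking one-sided limits in the definition of $\lambda$ gives
$$\sum_{e\text{ from }x}\pi_xk_e(R_e)_+\le F\lambda(h(x))=F\ell_x,\qquad\sum_{e\text{ from }x}\pi_xk_e(R_e)_-\le F\lambda(h(x)-)\le F\ell_x .$$
Since $-u\le\dot k_e/k_e\le1-u$, we obtain $\pi_x|b(x)|\le F\ell_x$. Now use (3).

(d) We have $\int_0^1(\ell_x-a)_+\,da\le\int_0^1\lambda=D/(2F)\le\frac12$. This forces $\ell_x\le1$, and then $\ell_x^2\le D/F$. ∎

*Proof of Theorem 2.* Part (a) gives $D/F\ge\sum_x\pi_x^2\ge1/n$. If $D\le F$, parts (c) and (d) give $|\dot F|/F\le n\sqrt{D/F}$.

The bound $|\dot F|/F\le n$ follows by the argument of Owen and Horowitz. By the Markov chain tree theorem, $\pi_x$ is proportional to a homogeneous polynomial of degree $n-1$ in $(u,1-u)$ with nonnegative coefficients. Hence $F$ is a ratio of two polynomials in $e^t$ with nonnegative coefficients and degree at most $n$. Each has logarithmic derivative in $[0,n]$. ∎

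## Appendix B. Random Forests Bound the Slope

Fix a killing rate $s>0$ that does not depend on the input. An *arrow* at $x$ is either an edge $e$ leaving $x$, with weight $k_e$, or a kill, with weight $s$. Kills and spike edges are regarded as leading to a cemetery. A *forest* assigns one arrow to each state, with no cycle of silent edges. Give each forest probability proportional to the product of its weights.

Split each arrow into two colored copies, corresponding to the terms of $\alpha_e(1-u)+\beta_eu$ or of $s(1-u)+su$. Let $U\in\{0,\dots,n\}$ count the arrows of the second color. A colored forest then has probability proportional to a constant times $e^{tU}$. Put $J_s(t)=\operatorname{Var}_tU=\frac d{dt}\mathbb E_tU$. For every fixed function $Y$ of the forest,
$$\int_{\mathbb R}J_s\,dt\le n,\qquad\Big(\frac d{dt}\mathbb E_tY\Big)^2=\operatorname{Cov}_t(U,Y)^2\le J_s\operatorname{Var}_tY.\tag{4}$$

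A *round* at rate $s$ processes a finite list of starting states in order. From each start, run the chain until it is killed (at rate $s$), spikes, or is at a state that already has an arrow. The last outcome is a *hit*, and it may occur at time zero. Erase the loops of the walk chronologically and keep the remaining arrows.

Wilson's theorem (1996), which holds for weighted directed graphs, states that the arrows kept have the same law as the union of the paths from the listed starts to the cemetery in the random forest.

**Lemma 2.** *Run a round from an independent random list of finite mean length. Let $q(x)$ be the expected total time that its walks spend at $x$. Then*
$$(qb)^2\le J_s\Big(qv+\frac{F^2}{s}|q|\Big).$$

*Proof.* First fix the list. Freeze $F$ and the $R_e$ at the current input $t_0$, and give each kill the value $-F/s$. Let $Y$ be the total value of the arrows kept, where edge $e$ has value $R_e$. By Wilson's theorem, $Y$ is distributed as a fixed function of the forest.

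Every erased loop is silent, so its values telescope to zero. Hence $Y$ is also the total value of all arrows fired during the round. If the round is run at input $t$, with occupation measure $q_t$, then
$$\mathbb E_tY=\sum_xq_t(x)\Big[\sum_{e\text{ from }x}k_e(t)R_e-F\Big].$$
The bracket vanishes at $t_0$, and $q_t$ is continuous in $t$. So the derivative at $t_0$ is $qb$.

At $t_0$, the running total is a martingale, which gives $\operatorname{Var}Y=qv+F^2|q|/s$. Apply (4). For a random list, average the resulting bound on $|qb|$ and use concavity of the square root. ∎

## Appendix C. Proof of Proposition 1

Lemma 2 would bound $\dot F=\pi b$ directly if $q$ were proportional to $\pi$. Hits prevent this, because they cut walks short. We restart the interrupted walks in further rounds with successively halved killing rates, and arrange that the occupations add up to a multiple of $\pi$.

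Fix the input, and for $0\le m\le L$ set
$$K=128,\qquad\kappa=\frac1{320K\Lambda},\qquad s_m=2^{L-m}\Lambda,\qquad r_m=F/s_m .$$

### C.1 A cascade with stationary occupation

Write $Q=A+P$, where $P_{xy}$ is the total rate of spike edges from $x$ to $y$. Thus $A$ generates the chain stopped at its first spike.

Given a measure $\nu_0$, define measures $\nu_m$ and $q_m$ recursively, and write $N_m=|\nu_m|$.

- For $m<L$, run a round at rate $s_m$. Its starts form a Poisson process of intensity $\nu_m$, listed in random order. Let $q_m$ be its occupation measure and $\nu_{m+1}(x)$ its expected number of hits at $x$.
- For $m=L$, put $q_L=\nu_L(s_L-A)^{-1}$ and $\nu_{L+1}=0$.

Dynkin's formula gives $q_m(s_m-A)=\nu_m-\nu_{m+1}$. Put $q=\sum_mq_m$ and $\Psi(\nu_0)=\sum_ms_mq_m+qP$. Summing over $m$ gives
$$qQ=\Psi(\nu_0)-\nu_0 .$$
Hence $|\Psi(\nu_0)|=|\nu_0|$. If $p^*$ is the largest row sum of $P$, then $\Lambda|q|\le|\nu_0|\le(s_0+p^*)|q|$.

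Each $q_m$ is continuous in $\nu_0$, as is seen by expanding over the Poisson lists. The map $\nu_0\mapsto\kappa\Psi(\nu_0)/|q|$ is therefore a continuous self-map of the compact convex set
$$\{\nu\ge0:\ \kappa\Lambda\le|\nu|\le\kappa(s_0+p^*)\}.$$
Take $\nu_0$ to be a fixed point, by Brouwer's theorem. Comparing masses gives $|q|=\kappa$, and then $\Psi(\nu_0)=\nu_0$. So $qQ=0$, which means
$$\sum_mq_m=\kappa\pi,\qquad|qP|=\kappa F .\tag{5}$$
We also record
$$s_m|q_m|\le N_m,\qquad N_0\le\kappa(s_0+F)\le2\kappa s_0,\qquad N_L=s_L|q_L|+|q_LP|\le\kappa(\Lambda+F)\le1.\tag{6}$$

### C.2 Episodes

For $m<L$, let $V_m$ be the random set of states that have arrows just before a typical walk of round $m$. Precisely, its law is the mixture of the laws after $i-1$ walks, with weights $\Pr(\text{list length}\ge i)/N_m$. Put $V_m=\varnothing$ if $m=L$ or $N_m=0$. Take these sets independent of one another and of the chain below.

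An *episode* is a run of the chain with initial measure $\nu_0$, starting at level $0$. At level $m$ it is killed at rate $s_m$, and it moves to level $m+1$ as soon as it is in $V_m$. It ends at a kill or a spike. Write $\mathbf E$ for integration against the resulting finite measure.

Each start in a round is independent of the earlier walks. By induction on $m$, the level-$m$ portions of episodes therefore have the same intensity measure as the walks of round $m$. In particular, they have entrance measure $\nu_m$ and occupation measure $q_m$.

Let $Z$ be the maximum minus the minimum of $M$ over an episode. Doob's inequality and (5) give $\mathbf EZ^2\le16\,qv=16\kappa D$. Put
$$W_m=\mathbf E\big[(Z/r_m)\mathbf 1\{Z>r_m\}\big].$$
Since $r_{m+1}=2r_m$,
$$\sum_mr_m^2W_m\le2\,\mathbf EZ^2\le32\kappa D.\tag{7}$$

### C.3 Counting hits

**Lemma 3.** *For $m<L$,*
$$N_{m+1}\le\tfrac18N_m+2W_m+\kappa s_m\,\pi\{x:\ell_x>r_m\}.$$

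*Proof.* Write $r=r_m$. Call a start of round $m$ *crowded* if the phase of another start lies within $2Kr$ of its phase.

*Step 1: hits from uncrowded starts.* Let $Z_i$ be the largest distance in phase between the start of walk $i$ and a state it visits. Include the state where it is hit, but not the target of a spike edge.

If walk $i$ hits the path kept from walk $j$, their starting phases differ by at most $Z_i+Z_j$. If start $i$ is uncrowded, there are two cases:

- $Z_i>Kr$; or
- $Z_i\le Kr<Z_j$, and start $i$ lies within $2Z_j$ of start $j$ in phase.

Uncrowded starts are more than $2Kr$ apart. For a given $j$, the second case therefore applies to at most $2Z_j/(Kr)+1\le3Z_j/(Kr)$ walks. So the number of hits from uncrowded starts is at most $\frac4K\sum_iZ_i/r$.

Before a spike, a change of phase equals the increment of $M$ plus $F$ times the elapsed time. By the episode representation and (6),
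$$\mathbb E\sum_iZ_i/r\le(N_m+W_m)+F|q_m|/r\le2N_m+W_m .$$
Consequently,
$$N_{m+1}\le\mathbb E\#\{\text{crowded starts}\}+\tfrac8KN_m+\tfrac4KW_m.\tag{8}$$

*Step 2: crowded starts.* Generate the kills of an episode from a unit Poisson process on $[0,\infty)\times[0,s_0]$. A point kills if its height is at most the current killing rate.

For an episode that reaches level $m$, its *mark* is the first subsequent point of height at most $s_m$. The waiting time $\xi$ for the mark is exponential with rate $s_m$. The episode cannot be killed before its mark, because later killing rates are smaller. By (5), the measure of the states at marks that precede any spike is at most $s_m\kappa\pi$.

Call such an episode *bad* if $\xi>K/s_m$, or $Z>r$, or its mark precedes any spike and falls at a state with $\ell_x>r$. Split $\nu_m=\nu^{\rm good}+\nu^{\rm bad}$ accordingly. Then
$$|\nu^{\rm bad}|\le e^{-K}N_m+W_m+\kappa s_m\pi\{x:\ell_x>r\}.\tag{9}$$

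Let $I$ be an interval of length $4Kr$, and consider good episodes that enter level $m$ with phase in $I$. Those that spike before the mark have mass at most $\kappa F$, by (5). For the others, the marked state has $\ell_x\le r$, and its phase is within $Z+F\xi\le2Kr$ of $I$. By Lemma 1(b), their mass is at most $s_m\kappa(8Kr+r)$. Hence
$$\nu^{\rm good}\{x:h(x)\in I\}\le(8K+2)\kappa F\le\tfrac1{32}.$$

Let $B_x=\{y:|h(y)-h(x)|\le2Kr\}$. Since the starts are Poisson and $y\in B_x$ is a symmetric relation,
$$\mathbb E\#\{\text{crowded starts}\}\le\sum_x\nu_m(x)\min\{1,\nu_m(B_x)\}\le|\nu^{\rm bad}|+\sum_y\nu_m(y)\,\nu^{\rm good}(B_y)\le|\nu^{\rm bad}|+\frac{N_m}{32}.$$
Combine this with (8) and (9), and use $\frac8K+e^{-K}+\frac1{32}\le\frac18$. ∎

### C.4 Summation over levels

Put $S=\sum_{m=0}^LN_mr_m^2$. Lemma 1(a) gives
$$\sum_mr_m\,\pi\{x:\ell_x>r_m\}\le2\sum_x\pi_x\ell_x\le2D/F .$$
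Multiply Lemma 3 by $r_{m+1}^2=4r_m^2$, sum over $m<L$, and use (7):
$$S\le N_0r_0^2+\tfrac12S+256\kappa D+8\kappa D .$$
By (6), $N_0r_0^2\le2\kappa F^2/s_0\le2\kappa\,2^{-L}F$. Therefore
$$S\le528\,\kappa\,(D+2^{-L}F).\tag{10}$$

For $m<L$, Lemma 2 and (6) give
$$(q_mb)^2\le J_{s_m}\big(q_mv+N_mr_m^2\big).$$
The same bound holds for $m=L$. It is trivial if $N_L=0$. Otherwise, apply Lemma 2 to a single start with law $\nu_L/N_L$, whose occupation measure is $q_L/N_L$, and use $N_L\le1$.

By (3), (5) and Cauchy–Schwarz,
$$\kappa^2\dot F^2=\Big(\sum_mq_mb\Big)^2\le(\kappa D+S)\sum_mJ_{s_m}.$$
With (10), this becomes
$$\frac{\dot F^2}{D+2^{-L}F}\le C\Lambda\sum_{j=0}^LJ_{2^j\Lambda}(t).$$
The killing rates on the right do not depend on $t$. Integrating and using (4) proves (1). ∎

## Appendix D. Constructions

If interspike intervals are independent and identically distributed with mean $\mu$ and variance $V$, renewal theory gives $F=1/\mu$ and $D=V/\mu^3$.

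### D.1 The lower bound in Theorem 1

Take $m\ge64$ integration states $0,\dots,m-1$. The chain moves up at rate $m^2u$ and, except at $0$, down at rate $m^2(1-u)$. An up-move from $m-1$ emits a spike. The chain then passes through $m$ refractory states, each left at rate $m$, and returns to $0$.

Put $\rho=(1-u)/u$. First-step analysis shows that the passage from $i-1$ to $i$ has mean
$$a_i=\frac1{m^2u}\sum_{j=0}^{i-1}\rho^j .$$
Thus $\mu=1+\sum_{i=1}^ma_i$, and $F$ is increasing and at most $1$.

Let $\delta=2u-1\in[2/m,\,m^{-2/3}]$. The $m$ passage times are independent. Each is stochastically dominated by the corresponding time for the unreflected walk, which has mean $1/(m^2\delta)$ and variance $1/(m^4\delta^3)$. Bounding variances by second moments gives
$$\mu\le1+\frac1{m\delta}\le\frac32,\qquad V\le\frac1m+\frac2{(m\delta)^3}\le\frac3{(m\delta)^3}.$$

For $j\le1/\delta$ we have $\rho^{j-1}\ge(1-2\delta)^{1/\delta}\ge\frac1{16}$. At least $m/2$ indices $i$ exceed $\lfloor1/\delta\rfloor$, and for each of them
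$$-a_i'(u)\ge\frac1{m^2}\sum_{j=1}^{\lfloor1/\delta\rfloor}j\rho^{j-1}\ge\frac1{64m^2\delta^2}.$$
All other $a_i$ also decrease, so $|\mu'|\ge1/(128m\delta^2)$. It follows that
$$\frac{F'^2}{D}=\frac{\mu'^2}{\mu V}\ge\frac{cm}{\delta}.$$
Integrating over this range of $\delta$ gives $\mathcal I\ge cm\log(m^{1/3}/2)$. Take $m=\lfloor n/2\rfloor$. For $n<128$, the one-state neuron with $F=D=u$ suffices, since it has $\mathcal I=\frac12$. ∎

### D.2 Proof of Theorem 3

*Lower bound.* An admissible neuron has $\frac12\le F\le\frac52$, so (2) gives $n\ge1/(2\eta)$. Its firing curve is a bounded rational function, and hence a competitor in the definition of $\mathcal E_\phi(\varepsilon)$. Apply (1) with $\Lambda=\frac52$ and $L=\lceil\log_2(1/\eta)\rceil$:
$$\mathcal E_\phi(\varepsilon)\le\int\dot F^2\,dt\le C\eta\,n\log(2/\eta).$$

*Upper bound.* Choose a competitor $f$ with energy $E\le\mathcal E_\phi(\varepsilon)+1$. Replace $f$ by its running maximum and truncate it to $[1,2]$. Since $\phi$ is nondecreasing with values in $[1,2]$, neither operation increases the error or the energy.

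Let $w=c\sqrt\eta$ with $c$ small, and put $f_i=f(0)+iw$. Let $p\le1/w$ be the number of indices $i\ge1$ with $f_i<f(1)$. Choose logits $t_1<\dots<t_p$ at which $f$ equals $f_1,\dots,f_p$. Put $t_0=-\infty$, $t_{p+1}=\infty$ and $\Delta_i=t_{i+1}-t_i$. Cauchy–Schwarz on each finite interval gives $\sum_i1/\Delta_i\le E/w^2$. Define
$$m_i=1+\lfloor1/\Delta_{i-1}+1/\Delta_i\rfloor,\qquad x_i=m_1+\dots+m_i,\qquad x_0=0 .$$
Then $x_p\le1/w+2E/w^2$.

*The ladder.* Take states $0,\dots,x_p$. Give state $x_i$, called *well* $i$, the weight $c_{x_i}=\exp(-\sum_{j\le i}m_jt_j)$ and the label $f_i$. Give every other state a small weight $\zeta$ and the label $1$. Use the rates
$$x\to x+1:\ \gamma u/c_x,\qquad x\to x-1:\ \gamma(1-u)/c_x ,$$
omitting moves that leave the ladder. Its stationary law is proportional to $c_xe^{xt}$, so wells $i$ and $i-1$ have probability ratio $e^{m_i(t-t_i)}$.

Suppose $t\in[t_j,t_{j+1}]$. This ratio is at least $e$ for $i<j$, at least $1$ for $i=j$, at most $1$ for $i=j+1$, and at most $1/e$ for $i>j+1$. Well $i$ therefore has probability at most $e^{1-|i-j|}$. The other states have total probability at most $x_p\zeta/\min(c_0,c_{x_p})$, because $e^{xt}\le1+e^{x_pt}$. For small $\zeta$, the stationary label $y$ thus satisfies
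$$\mathbb E\,(y-f(u))^2\le Cw^2\qquad\text{for all }u.\tag{11}$$

*The countdown.* Put $k=\lceil w^{-2}\rceil$. Add states $k,k-1,\dots,1$, traversed in that order and each left at rate $k$. Leaving the last one emits a spike and returns the chain to ladder state $0$. A ladder state with label $y$ jumps at rate $k$ to countdown state $\lceil k/y\rceil$. Delete unreachable states.

Let $Q_u$ be the ladder generator at $\gamma=1$. The law $\omega$ of the state from which the ladder is left satisfies $\omega Q_u=k(\omega-\delta_0)/\gamma$. The matrix $Q_u$ is continuous on $[0,1]$ and has a unique stationary law for every $u$, including the endpoints. By compactness, $\omega$ converges to that law uniformly as $\gamma\to\infty$. So (11) holds for the exit label when $\gamma$ is large.

An interspike interval consists of an exponential time with rate $k$, followed by $\lceil k/y\rceil$ exponential stages with rate $k$. By (11),
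$$\mu=1/f(u)+O(w),\qquad V=O(w^2+1/k)=O(w^2).$$
For small enough $c$, we obtain $|F-f|\le\sqrt\eta$ and $D\le\eta$. The number of states is at most $x_p+1+k\le C(1+E)/\eta$. ∎

### D.3 Sharpness of Theorem 2

Let $m^{-1/2}\le w\le1$. Use the preceding construction with two wells of weight $1$ at positions $0$ and $m$, and with $k=m$. Let the wells enter the countdown at stages $m$ and $m+\lceil wm\rceil$, respectively, and let the other ladder states enter at stage $m$. The neuron has at most $3m+1$ states, with $1\le\mu\le3$ and $D/F\le Cw^2$.

As $t$ goes from $-1/m$ to $1/m$, the exit probability of the upper well rises from $1/(1+e)$ to $e/(1+e)$, up to an arbitrarily small error. Hence $\mu$ changes by at least $cw$. At some intermediate input, $|\dot F|/F\ge cmw$, and therefore $\dot F^2/D\ge cm^2$.

### D.4 A timing code

Take the integration states of D.1 with $m\ge4$, and replace the speed $m^2$ by $\gamma$. Replace the refractory chain by one state, which is left at rate $1$ with a second spike. This neuron has $m+1$ states and $F\le2$.

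Every other interspike interval is a passage through the integration states, with mean
$$\mu_1=\frac1{\gamma u}\sum_{l=1}^ml\,\rho^{m-l}.$$
For $u\in[\frac14,\frac13]$ we have $\rho\ge2$. The mean of $l$ under the weights $l\rho^{-l}$ is then at most $3$, so $|\dot\mu_1|/\mu_1\ge m-3$.

A birth–death passage time from the reflecting end is a sum of independent exponentials (Keilson, 1979). Its variance is therefore at most $\mu_1^2$. Choose $\gamma$ so that $\mu_1\le1$ on this input interval. Passages then occur at rate at least $\frac12$, and their average duration carries linear Fisher information at least $(m-3)^2/2$ per unit time throughout the interval.
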